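\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem*{defi}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\def\leq{\leqslant}
\def\geq{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[The range of moderate deviations in nearly unstable processes]{The sharp range of moderate deviations for least squares in nearly unstable autoregressions}
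\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an autoregression of fixed order with i.i.d.\ sub-Gaussian noise, stationary or started at zero, whose companion matrix $A_n$ has its eigenvalues anywhere in the closed unit disc. To each linear normalization of the OLS error with convergent asymptotic variance we attach an explicit time $\tau_n$. For $1\ll b_n\ll\sqrt n$, the Gaussian moderate deviation principle of speed $b_n^2$ holds if $b_n^2\tau_n=o(n)$. A lower bound shows that it fails otherwise, provided that $n(1-\rho(A_n))\geq \de^{-O(b_n^2)}$ when the start is stationary. For the whole estimator with a scalar normalization, the condition is $b_n^2=o(n(1-\det(A_n)^2))$. Thus the exponent $\frac32+\eta$ in Pro\"ia's theorem on the OLS can be lowered to $\frac12$ and no further, his singular case needs no penalization, and one eigenvalue away from the unit circle is enough to reach all the scales $b_n\ll\sqrt n$. The converse comes from two-sided finite-sample bounds for every linear contrast.
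\end{abstract}

\maketitle

\section{Introduction and Assumptions}

The least squares (OLS) estimator of an autoregression is asymptotically Gaussian in the stable case, while unit roots bring in the Brownian functionals described by Chan and Wei \cite{CW}. The Gaussian limit nevertheless survives near instability in two ways. First, it persists when a root tends to the unit circle more slowly than $1/n$. This is due to Giraitis and Phillips \cite{GP} and to Phillips and Magdalinos \cite{PM} at order one, and to Badreau and Pro\"ia \cite{BP} at any order, for simple roots tending to $\pm1$. Second, even with exact unit roots, the coefficients that can be attached to stationary regressors remain asymptotically normal, see Sims, Stock and Watson \cite{SSW}. Our subject is how far into the tails this Gaussian behavior extends.

\smallskip

For a fixed stable model, Worms \cite{W99} proved a moderate deviation principle (MDP) of speed $b_n^2$ for all $1\ll b_n\ll\sqrt n$. Deviations of first-order Gaussian models, stable or not, are studied by Bercu \cite{Be} and Worms \cite{W01}. Nearly unstable first-order models are treated by Miao, Wang and Yang \cite{MWY} and by Miao and Yin \cite{MY}, and with autoregressive errors by Jiang, Yang and Yu \cite{JYY}. The closest work is that of Pro\"ia \cite{Pr}, who allows any order. He assumes that the companion matrix $A_n$ converges to a matrix with distinct eigenvalues, and that its spectral radius satisfies
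\begin{equation}\label{Old}
b_n\ll\sqrt n\,(1-\rho(A_n))^{\frac32+\eta}
\end{equation}
for some $\eta>0$. He obtains the MDP for the OLS when the renormalized limit $\Gamma$ of the variance of the process is invertible, and for a penalized estimator when it is singular. Multiple eigenvalues and exponential neighborhoods of the unit root are left open. On the non-asymptotic side, Simchowitz \textit{et al.} \cite{SMTJR} bound the norm of the error in marginally stable systems by means of finite-horizon Gramians, up to logarithmic factors. Their scalar Gaussian bounds already change regime at probabilities of order $\exp(-n(1-|\theta|))$. See also Gonz\'alez and Rojas \cite{GR} for stable autoregressions.

\smallskip

We determine the condition that should replace \eqref{Old}, for any linear function of the estimator and any non-explosive spectrum. The obstruction is the following. With probability $\de^{-O(x)}$, the noise can imitate a feedback that multiplies all the eigenvalues by $1-x/n$. The MDP holds as long as such a contraction, with $x$ of order $b_n^2$, does not affect the asymptotic variance of the quantity under study. In the singular case this range may go far beyond $b_n^2=n(1-\rho(A_n))$, so we do not deduce the MDP from that of the empirical covariance, as is done in \cite{MWY,Pr}. We only use a lower bound on this matrix and its concentration in one direction. We borrow the $m$--dependent approximation from \cite{MWY,Pr}, the blocking and covering scheme from \cite{SMTJR}, and the control of lower tails by fourth moments from Oliveira \cite{Ol}. The converse rests on a change of measure, carried out block by block so that bounded or discrete noises are covered.

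\smallskip

Fix $p\geq1$. For each $n$, we observe $X_{n,-p+1},\dots,X_{n,n}$ where
\[
X_{n,k}=\sum_{i=1}^p\theta_{n,i}\,X_{n,k-i}+\veps_k\qquad(1\leq k\leq n).
\]
With $\Phi_{n,k}=(X_{n,k},\dots,X_{n,k-p+1})^T$ and $U=(1,0,\dots,0)^T$, this reads
\[
\Phi_{n,k}=A_n\Phi_{n,k-1}+U\veps_k,\qquad A_n=A(\theta_n),\qquad
A(\theta)=\begin{pmatrix}\theta_1\ \cdots\ \theta_{p-1}&\theta_p\\ I_{p-1}&0\end{pmatrix}.
\]
The OLS estimator satisfies
\[
\wh\theta_n-\theta_n=S_n^{-1}M_n,\qquad S_n=\sum_{k=1}^n\Phi_{n,k-1}\Phi_{n,k-1}^T,\qquad M_n=\sum_{k=1}^n\Phi_{n,k-1}\,\veps_k,
\]
and it may be given any value when $S_n$ is singular. Let $\cD=\{\theta\in\dR^p:\rho(A(\theta))\leq1\}$, a compact set, and define the Gramians
\[
G_m(\theta)=\sum_{\ell=0}^{m-1}A(\theta)^\ell\,UU^T(A(\theta)^T)^\ell .
\]
With $a_0=1$ and $a_i=-\theta_i$, the Schur--Cohn matrix $\Sigma(\theta)$ has entries
\begin{equation}\label{SC}
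\Sigma(\theta)_{ij}=\sum_{k=1}^{\min(i,j)}\big(a_{i-k}\,a_{j-k}-a_{p-i+k}\,a_{p-j+k}\big)\qquad(1\leq i,j\leq p).
\end{equation}
It is classical \cite{Si,GG} that $\Sigma(\theta)=G_\infty(\theta)^{-1}$ when $\rho(A(\theta))<1$, so that $\Sigma(\theta)$ is the usual asymptotic variance of the OLS. Being a polynomial in $\theta$, it remains defined and non-negative definite on all of $\cD$. Finally, for $0\leq t\leq1$, let
\[
\theta^{[t]}=\big((1-t)\,\theta_1,\ (1-t)^2\,\theta_2,\ \dots,\ (1-t)^p\,\theta_p\big)^T .
\]
The eigenvalues of $A(\theta^{[t]})$ are those of $A(\theta)$ multiplied by $1-t$.

The hypotheses are listed next. Section \ref{SecMain} contains the results and some examples, and Section \ref{SecPro} contains the proofs.

\begin{rem}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_B^2=\langle x,Bx\rangle$, and $\preceq$ for the order on symmetric matrices. For numbers or matrices, $\asymp$ means that inequalities hold in both directions up to constant factors.
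\end{rem}

\subsection{Hypotheses}

\begin{enumerate}[label=(H$_\arabic*$)]
\item\label{H1} \textit{Noise}. The $\veps_k$ are i.i.d.\ with mean $0$ and variance $\sigma^2>0$, and $\dE[\de^{\alpha\veps_1^2}]<\infty$ for some $\alpha>0$.
\item\label{H2} \textit{Spectrum and initial value}. For each $n$, either $\rho(A_n)\leq1$ and $\Phi_{n,0}=0$ (zero start), or $\rho(A_n)<1$ and $\Phi_{n,0}=\sum_{\ell\geq0}A_n^\ell\, U\veps_{-\ell}$ (stationary start).
\item\label{H3} \textit{Scale}. We have $b_n\to\infty$ and $b_n^2/n\to0$.
\item\label{H4} \textit{Normalization}. For some fixed $d$, the deterministic $d\times p$ matrices $L_n$ are such that $L_n\Sigma(\theta_n)L_n^T$ converges to a matrix $\Omega$, possibly singular.
\item\label{H5} \textit{Size of the initial value}. We have $\beta_n=O(b_n^2)$, where $\beta_n=0$ for a zero start and
$\beta_n=\max\{0,-\ln(n(1-\rho(A_n)))\}$ for a stationary start.
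\end{enumerate}

\subsection{Comments on the hypotheses}

The noise is the same as in \cite{Pr}. The eigenvalues may be multiple or zero, may approach the circle at unrelated speeds, and need not converge. Hypothesis \ref{H4} only says that $L_n$ is scaled so that a rate function can be named. Hypothesis \ref{H5} is used for the converse alone. It is automatic for a zero start, and for a stationary start as soon as $n(1-\rho(A_n))$ stays away from $0$. Section \ref{SecDisc} shows that it cannot simply be removed.

\section{Main results}\label{SecMain}

\begin{defi}
A sequence $(Z_n)$ in $\dR^d$ satisfies the large deviation principle (LDP) with speed $(b_n^2)$ and rate function $I$ if, for every Borel set $B$,
\[
-\inf_{B^\circ}I\leq\liminf_{n\to\infty}\frac1{b_n^2}\ln\dP(Z_n\in B)\leq\limsup_{n\to\infty}\frac1{b_n^2}\ln\dP(Z_n\in B)\leq-\inf_{\bar B}I .
\]
For $\Omega\succeq0$ with pseudo-inverse $\Omega^\dagger$, the Gaussian rate function is $I_\Omega(x)=\frac12\langle x,\Omega^\dagger x\rangle$ on the range of $\Omega$, and $+\infty$ elsewhere.
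\end{defi}

\subsection{Moderate deviations}

The range of the MDP is read on the polynomial
\[
Q_n(t)=\tr\big(L_n\,\Sigma(\theta_n^{[t]})\,L_n^T\big)=\sum_{j=0}^{2p}q_{n,j}\,t^j,
\qquad\text{through}\qquad
\tau_n=\max\Big\{1,\ \max_{1\leq j\leq2p}|q_{n,j}|^{1/j}\Big\}.
\]

\begin{thm}\label{ThmMDP}
Assume \ref{H1}--\ref{H4} and let $Z_n=\frac{\sqrt n}{b_n}L_n(\wh\theta_n-\theta_n)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $b_n^2\tau_n/n\to0$, then $(Z_n)$ satisfies the LDP with speed $(b_n^2)$ and rate function $I_\Omega$.
\item If $b_n^2\tau_n/n\not\to0$ and \ref{H5} holds, there is $C>0$ such that, for all large enough $r$,
\[
\limsup_{n\to\infty}\frac1{b_n^2}\ln\dP(\|Z_n\|\geq r)\geq-Cr .
\]
In particular, $(Z_n)$ satisfies no LDP with speed $(b_n^2)$ and a Gaussian rate function.
\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{SecProMDP}. \end{proof}

The two most natural normalizations depend on opposite ends of the spectrum. Let
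\[
\delta_n=1-\theta_{n,p}^2=1-\det(A_n)^2,
\]
which has the order of the \emph{largest} distance from an eigenvalue to the unit circle. We will see that $\tr\Sigma(\theta_n)\asymp\delta_n$. So when $\delta_n>0$, the convergence required in (a) below always holds along subsequences, with $\Omega\neq0$.

\begin{cor}\label{CorOLS}
Assume \ref{H1}--\ref{H3}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $\delta_n>0$ and $\Sigma(\theta_n)/\delta_n\to\Omega$. If $b_n^2=o(n\delta_n)$, then
\[
\Big(\frac{\sqrt n}{b_n\sqrt{\delta_n}}\,(\wh\theta_n-\theta_n)\Big)_{n\geq1}
\]
satisfies the LDP with speed $(b_n^2)$ and rate function $I_\Omega$.
\item Suppose that $\rho(A_n)<1$. If $b_n^2=o(n(1-\rho(A_n)))$, then
\[
\Big(\frac{\sqrt n}{b_n}\,\Sigma(\theta_n)^{-\frac12}(\wh\theta_n-\theta_n)\Big)_{n\geq1}
\]
satisfies the LDP with speed $(b_n^2)$ and rate function $\frac12\|x\|^2$.
\end{enumerate}
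Under \ref{H5}, the condition on $(b_n)$ is also necessary in both statements.
\end{cor}
\begin{proof} See Section \ref{SecProCor}. \end{proof}

\begin{rem}
In the setting of \cite{Pr}, $\sigma^2(1-\rho(A_n))\,G_\infty(\theta_n)\to h\Gamma$ for some $h>0$. If $\Gamma$ is invertible, then $\Sigma(\theta_n)/(1-\rho(A_n))\to\sigma^2(h\Gamma)^{-1}$, and the top left entry shows that $\delta_n/(1-\rho(A_n))$ has a positive limit. Hence the MDP for the OLS in Cor.~2.2 of \cite{Pr} holds for
\[
1\ll b_n\ll\sqrt n\,(1-\rho(A_n))^{\frac12}.
\]
If $n(1-\rho(A_n))$ stays away from $0$, it holds for no other scale satisfying \ref{H3}.
\end{rem}

\begin{rem}
If $\theta_n\to\theta$, the choice $L_n=I_p$ gives a bounded $\tau_n$. Under \ref{H1}--\ref{H3} alone, $\frac{\sqrt n}{b_n}(\wh\theta_n-\theta_n)$ then satisfies the LDP with rate function $I_{\Sigma(\theta)}$, and $\Sigma(\theta)\neq0$ as soon as $A(\theta)$ has one eigenvalue in the open disc. The other eigenvalues may be exponentially close to the circle or, for a zero start, lie on it.
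\end{rem}

The second theorem gives the size of the deviations of any contrast on both sides of the threshold, without logarithmic factors. For $w\in\dR^p$ and $0<x\leq n$, let
\[
s_n(w,x)=\Big(\frac xn\,\big\langle w,\Sigma(\theta_n^{[x/n]})\,w\big\rangle\Big)^{\frac12}.
\]

\begin{thm}\label{ThmTail}
Assume \ref{H1} and \ref{H2}. There is a constant $C$, depending only on $p$ and on the law of $\veps_1$, such that for all $n$, all $w\neq0$ and all $C\leq x\leq n/C$,
\begin{align}
\dP\big(|\langle w,\wh\theta_n-\theta_n\rangle|>C\,s_n(w,x)\big)&\leq\de^{-x},\label{Up}\\
\dP\big(|\langle w,\wh\theta_n-\theta_n\rangle|\geq C^{-1}s_n(w,x)\big)&\geq\de^{-x-C\beta_n}.\label{Low}
\end{align}
\end{thm}
\begin{proof} See Section \ref{SecProTail}. \end{proof}

\subsection{Some explicit examples}

Here \ref{H1}--\ref{H3} are in force, as well as \ref{H5} whenever a range is said to be exact. A contrast $w$ is standardized by taking $L_n=w^T/\|w\|_{\Sigma(\theta_n)}$. We compute $\tau_n$ by the following rule, proved in Section \ref{SecLin}. For $T_n\geq1$ and a fixed $c>0$,
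\begin{equation}\label{Rule}
Q_n(1/T_n)=O(1)\ \text{ and }\ Q_n(t)\geq c\,T_n\,t\ \text{ on }[0,1]\qquad\Longrightarrow\qquad\tau_n\asymp T_n .
\end{equation}
For $p=2$, with eigenvalues $\lambda_1,\lambda_2$ and $\mathbf 1=(1,1)^T$, formula \eqref{SC} gives
\[
\Sigma(\theta)=(1+\theta_2)\begin{pmatrix}1-\theta_2&-\theta_1\\-\theta_1&1-\theta_2\end{pmatrix},\qquad
\|\mathbf 1\|^2_{\Sigma(\theta)}=2(1-\lambda_1\lambda_2)(1-\lambda_1)(1-\lambda_2).
\]
In the three examples, $0<\rho_n<1$ and $\rho_n\to1$.

\subsubsection{One nearly unit root and one stable root}

Let the eigenvalues be $\rho_n$ and a fixed $\lambda\in(-1,1)$. This is the singular example of \cite[Sec.~2.2.2]{Pr}, where $1-\rho_n\asymp n^{-a}$ with $a<\frac13$ and the estimator is penalized. Whatever the speed of $\rho_n$, the unpenalized error $\frac{\sqrt n}{b_n}(\wh\theta_n-\theta_n)$ satisfies the LDP for all $1\ll b_n\ll\sqrt n$, with rate function
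\[
I(x)=\frac{x_1^2}{2(1-\lambda^2)}\ \text{ if }x_1+x_2=0,\qquad I(x)=+\infty\ \text{ otherwise}.
\]
For the standardized sum of the coefficients, $Q_n(t)\asymp1+t/(1-\rho_n)$, and the exact range is only $b_n^2\ll n(1-\rho_n)$.

\subsubsection{A double nearly unit root}\label{SecDouble}

Let both eigenvalues be $\rho_n$, so that $\delta_n\sim4(1-\rho_n)$. The sequence $b_n^{-1}\sqrt{n/(1-\rho_n)}\,(\wh\theta_n-\theta_n)$ satisfies the LDP with rate function $x_1^2/8$ on the line $x_1+x_2=0$ and $+\infty$ elsewhere, in the exact range $b_n^2\ll n(1-\rho_n)$. The standardized sum of the coefficients has the same range, and Theorem \ref{ThmTail} describes what happens beyond it, since
\[
s_n(\mathbf 1,x)\asymp\sqrt{\frac{x\,(1-\rho_n)^3}{n}}+\frac{x^2}{n^2}.
\]

\subsubsection{A range that depends on the arguments of the roots}

Let $p=3$ and $\theta_n=(2\rho_n\gamma_n,-\rho_n^2,0)^T$ with $\gamma_n\to0$. The eigenvalues are $0$ and $\rho_n\de^{\pm\mathrm i\arccos\gamma_n}$, and
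\[
\Sigma(\theta_n^{[t]})_{22}=1-(1-t)^4\rho_n^4+4(1-t)^2\rho_n^2\gamma_n^2\asymp1-\rho_n+\gamma_n^2+t .
\]
The first and third coefficients satisfy the MDP for all $b_n\ll\sqrt n$. The second one, once standardized, has the exact range $b_n^2\ll n(1-\rho_n+\gamma_n^2)$. Every threshold between $n(1-\rho_n)$ and $n$ therefore occurs, with the same moduli of the eigenvalues.

\subsection{Discussion on the initial value and conclusion}\label{SecDisc}

Theorem \ref{ThmMDP}(b) is false without \ref{H5}, because a huge initial value carries information of its own. Take $p=1$, a standard Gaussian noise, a stationary start, $1-\theta_n^2=\de^{-4n}$ and $L_n=\sqrt n/b_n$. Then $\Omega=0$ and $b_n^2\tau_n/n\geq2\theta_n^2$. However,
\[
|\wh\theta_n-\theta_n|\leq\frac{(\veps_1^2+\dots+\veps_n^2)^{1/2}}{|X_{n,0}|}\leq\de^{-n/2}
\]
outside an event of probability at most $(n+1)\de^{-n}$, so the LDP holds with rate function $I_0$.

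It is conjectured in \cite[Sec.~2.3]{Pr} that multiple roots call for a larger power of $1-\rho(A_n)$ in the normalization. For the vector $\wh\theta_n-\theta_n$ this is not so, since Corollary \ref{CorOLS}(a) involves only the determinant. It is so for particular contrasts, as Section \ref{SecDouble} shows. We have not identified the rate function at or beyond the threshold, and explosive roots are not covered.

\section{Technical proofs}\label{SecPro}

The estimator is scale invariant, so we take $\sigma=1$. By \ref{H1}, the function $\phi(s)=\ln\dE[\de^{s\veps_1}]$ satisfies, for some $\kappa$ and all real $s$,
\begin{equation}\label{Phi}
0\leq\phi(s)\leq\kappa s^2/2\qquad\text{and}\qquad|\phi(s)-s^2/2|\leq\kappa|s|^3 .
\end{equation}
Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $p$ and the law of $\veps_1$, and that may change between occurrences. We drop the index $n$ and the argument $\theta$ when possible.

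\subsection{Some linear algebra tools}\label{SecLin}

Let $\theta\in\cD$, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $A$, and set
\[
\Theta(z)=1-\sum_{i=1}^p\theta_iz^i=\prod_{i=1}^p(1-\lambda_iz),\qquad\Theta_t(z)=\Theta((1-t)z).
\]
For a power series $f$, we denote by $\|f\|_1$ and $\|f\|_2$ the norms of its sequence of coefficients, and $\|f\|_\infty=\sup_{|z|<1}|f(z)|$. For $u\in\dR^p$, let $u(z)=\sum_iu_iz^{i-1}$. Then
\begin{equation}\label{Gen}
\sum_{\ell\geq0}\langle u,A^\ell U\rangle\,z^\ell=\frac{u(z)}{\Theta(z)},
\end{equation}
so $\|u\|_{G_m}^2$ is the sum of the squares of the first $m$ coefficients of $u/\Theta$. Expanding the product and using $\|fg\|_2\leq\|f\|_1\|g\|_2$, we also have
\begin{equation}\label{Prod}
\Big\|\prod_{i=1}^p(1-f_i)-1\Big\|_2\leq2^p\max_i\|f_i\|_2\qquad\text{if }\ \max_i\|f_i\|_1\leq1 .
\end{equation}

\begin{lem}\label{LemGram}
Let $\theta\in\cD$, let $p\leq m\leq m'$ be integers and let $0<t\leq1$.
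\begin{enumerate}[label=\textup{(\roman*)}]
\item $G_m$ is invertible and $G_m\preceq G_{m'}\preceq C(m'/m)^C\,G_m$.
\item If $\rho(A)\leq1-t$, then $G_\infty\preceq C(1+\frac1{mt})^C\,G_m$ and, for all $k\geq0$ and $u\in\dR^p$,
\[
\|A^ku\|_\Sigma\leq2\de^{-ctk}\|u\|_\Sigma,\qquad\|(A^T)^ku\|_{G_\infty}\leq2\de^{-ctk}\|u\|_{G_\infty}.
\]
\item If $a^{-1}\leq mt\leq a$, then $\Sigma(\theta^{[t]})\asymp G_m^{-1}$, with constants depending only on $p$ and $a$.
\item $0\preceq G_{m'}^{-1}-\Sigma\preceq C\,\frac m{m'}\,(G_m^{-1}-\Sigma)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The matrix $(U,AU,\dots,A^{p-1}U)$ is triangular with unit diagonal, so $G_m$ is invertible. Let $N=\lfloor m/p\rfloor\geq m/(2p)$ and $f_\ell=\langle u,A^\ell U\rangle$. The Cayley--Hamilton theorem for $A^N$ gives $f_\ell=\sum_{j=1}^pc_jf_{\ell-jN}$ for $\ell\geq m$, with $\sum_j|c_j|\leq2^p-1$. Applied to $m\leq\ell<m+N$, this yields $G_{m+N}\preceq4^pG_m$. Each such step multiplies the horizon by at least $1+\frac1{2p}$, and we iterate.

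(ii) Since $G_\infty=AG_\infty A^T+UU^T$, the matrix $B=G_\infty^{-1/2}AG_\infty^{1/2}$ satisfies $\|B\|\leq1$. Take $N=\lceil C/t\rceil$ with $C$ so large that $(1+\de^{-C})^p\leq\frac32$. The eigenvalues of $B^N$ have modulus at most $\de^{-C}$, so the Cayley--Hamilton theorem gives $\|B^{pN}\|\leq\frac12$. Thus $\|B^k\|\leq2\de^{-ctk}$, which is equivalent to each of the displayed inequalities. Moreover
\begin{equation}\label{Lyap}
G_k=G_\infty-A^kG_\infty(A^T)^k,
\end{equation}
so $G_{pN}\succeq\frac34G_\infty$, and (i) gives the bound on $G_\infty$.

(iii) For $|\lambda|\leq1$, we have
\begin{equation}\label{Ratio}
\frac{1-(1-t)\lambda z}{1-\lambda z}=1+t\sum_{k\geq1}\lambda^kz^k,\qquad
\frac{1-\lambda z}{1-(1-t)\lambda z}=1-t\sum_{k\geq1}(1-t)^{k-1}\lambda^kz^k .
\end{equation}
Hence the first $m$ coefficients of $\Theta_t/\Theta$, and those of $\Theta/\Theta_t$, have $\ell^1$ norm at most $(1+a)^p$. By \eqref{Gen} and Young's inequality, $G_m(\theta)\asymp G_m(\theta^{[t]})$. By (ii), $G_m(\theta^{[t]})\asymp G_\infty(\theta^{[t]})$, and it remains to invert.

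(iv) By density and continuity, we may assume that $0<|\lambda_i|<1$ for all $i$. The first inequality is then clear. By \eqref{Lyap} and the Woodbury identity,
\[
G_m^{-1}-\Sigma=\Sigma F_m^{-1}\Sigma,\qquad
F_m=(A^{-m})^T\Sigma A^{-m}-\Sigma=\sum_{j=1}^m(A^{-j})^T(\Sigma-A^T\Sigma A)A^{-j}.
\]
The summands are non-negative definite because $\|B\|\leq1$. We must show that $F_m\preceq C\frac m{m'}F_{m'}$, and by monotonicity we may assume that $N=\lfloor m'/((p+1)m)\rfloor\geq1$. In the spirit of Tur\'an's power sum method, consider
\[
\prod_{i=1}^p\Big(1-\frac1N\sum_{k=1}^N(\lambda_i^mz)^k\Big)=1-\sum_{k=1}^{pN}c_kz^k .
\]
The $i$--th factor vanishes at $\lambda_i^{-m}$, so this polynomial annihilates $A^{-m}$. By \eqref{Prod}, $\sum_k|c_k|^2\leq4^p/N$. Writing $u=\sum_kc_kA^{-km}u$, we get from the Cauchy--Schwarz inequality
\[
\|u\|_{F_m}^2\leq\frac{4^p}N\sum_{k=1}^{pN}\|A^{-km}u\|_{F_m}^2\leq\frac{4^p}N\,\|u\|^2_{F_{(pN+1)m}}\leq\frac{4^p}N\,\|u\|^2_{F_{m'}}.\qedhere
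\]
\end{proof}

Using (iii) with $m=\lceil p/t\rceil$ and the monotonicity of $(G_m)$, we see that $\Sigma(\theta^{[s]})\preceq C\,\Sigma(\theta^{[t]})$ for $0\leq s\leq t\leq1$. So $Q_n(t)\asymp\sup_{[0,t]}|Q_n|$. All norms on polynomials of degree at most $2p$ being equivalent, it follows that
\begin{equation}\label{Qabs}
Q_n(t)\asymp\sum_{j=0}^{2p}|q_{n,j}|\,t^j\qquad(0\leq t\leq1).
\end{equation}
This proves \eqref{Rule}. Indeed, its first condition gives $|q_{n,j}|=O(T_n^j)$ for all $j\geq0$, and its second one gives $c\,T_n/\tau_n\leq Q_n(1/\tau_n)\leq q_{n,0}+2p$.

The next lemma approximates the filter that produces $\langle\Sigma w,\Phi_k\rangle$ by a finite one, with an error that does not involve $\rho(A)$.

\begin{lem}\label{LemFilter}
Let $\theta\in\cD$, $m\geq p$, $w\in\dR^p$, $v=\|w\|_\Sigma^2$ and $v_m=\|w\|_{G_m^{-1}}^2$. Define
\[
y(z)=\sum_{\ell\geq0}\langle\Sigma w,A^\ell U\rangle z^\ell,\qquad y^{(1)}(z)=\sum_{\ell<m}\langle G_m^{-1}w,A^\ell U\rangle z^\ell,\qquad y^{(2)}=y-y^{(1)}.
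\]
Then $\|y^{(1)}\|_2^2=v_m$, $\|y^{(2)}\|_2^2\leq v_m-v$ and $\|y^{(2)}\|_\infty^2\leq m(v_m-v)$.
\end{lem}

\begin{proof}
The first identity is immediate. Suppose that $\rho(A)<1$. Then $y(A)U=w=y^{(1)}(A)U$, so $y^{(2)}(A)U=0$. Taking the inner product with $\Sigma w$ shows that $y^{(2)}$ is orthogonal to $y$. Since $\|y\|_2^2=v$, we get $\|y^{(2)}\|_2^2=v_m-v$.

By \eqref{Gen}, $P=\Theta\,y^{(2)}$ is a polynomial of degree less than $m+p$, and $P(A)U=0$. As $U$ is a cyclic vector, $P=\chi P_1$ where $\chi(z)=z^p\Theta(1/z)$ is the characteristic polynomial of $A$ and $\deg P_1<m$. On the unit circle $|\chi|=|\Theta|$, hence $|y^{(2)}|=|P_1|$. Therefore
\[
\|y^{(2)}\|_\infty^2=\|P_1\|_\infty^2\leq m\|P_1\|_2^2=m\|y^{(2)}\|_2^2 .
\]
If $\rho(A)=1$, apply this to $\theta^{[t]}$ and let $t\to0$. The coefficients and the values at each $|z|<1$ converge, so the inequalities persist.
\end{proof}

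We finally describe the parameters $\theta+h$ that the noise will be made to imitate. From now on, $|u|_m$ stands for $\|u\|_{G_m^{-1}}$.

\begin{lem}\label{LemShift}
There is a constant $c_0>0$ with the following property. Let $\theta\in\cD$, $m\geq p$ and
\[
\cH_m=\big\{\theta^{[1/m]}-\theta+g\ :\ \|g\|_{G_m}\leq c_0/\sqrt m\big\}.
\]
For $h\in\cH_m$ and $\wt A=A(\theta+h)=A+Uh^T$, we have, for all $k\geq0$ and $u\in\dR^p$,
\[
\|h\|_{G_m}^2\leq\frac Cm,\qquad|\wt A^ku|_m\leq C\de^{-ck/m}|u|_m,\qquad\sum_{\ell\geq0}|\wt A^\ell U|_m^2\leq C .
\]
\end{lem}

\begin{proof}
Let $t=1/m$ and $H=G_\infty(\theta^{[t]})$, so that $H\asymp G_m$. By \eqref{Gen}, \eqref{Prod} and \eqref{Ratio},
\[
\|\theta^{[t]}-\theta\|_H=\|\Theta/\Theta_t-1\|_2\leq2^p\sqrt t,
\]
which gives the first bound. Let $f=g/\Theta_t$. By Lemma \ref{LemGram}(ii), for some $0<c_1\leq1$,
\[
\sum_{\ell\geq k}f_\ell^2=\|(A(\theta^{[t]})^T)^kg\|_H^2\leq4\de^{-2c_1k/m}\|g\|_H^2 .
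\]
Grouping the coefficients in blocks of length $m$, we obtain for $|z|\leq\de^{c_1/(2m)}$
\[
|zf(z)|\leq\sum_{i\geq0}\de^{c_1(i+1)/2}\cdot2\sqrt m\,\de^{-c_1i}\|g\|_H\leq Cc_0\leq\tfrac12
\]
if $c_0$ is small. The autoregressive polynomial of $\theta+h$ is $\Theta_t\,(1-zf)$. It has no zero in this disc, so $\rho(\wt A)\leq1-c/m$. On the unit circle its modulus lies between $\frac12|\Theta_t|$ and $\frac32|\Theta_t|$, so $G_\infty(\theta+h)\asymp H\asymp G_m$ by \eqref{Gen} and Parseval's identity. The second bound now follows from Lemma \ref{LemGram}(ii) applied to $\theta+h$, and the last sum equals $\tr(G_m^{-1}G_\infty(\theta+h))\leq C$.
\end{proof}

\subsection{Proofs of the main results}

In the next two lemmas, $\theta\in\cD$ and the initial value $\Phi_0$ is an arbitrary deterministic vector. They apply to a stationary start by conditioning.

\subsubsection{The lower tail of the empirical covariance}

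We use the self-normalized inequality of Abbasi-Yadkori, P\'al and Szepesv\'ari \cite[Thm.~1]{APS}. Under \eqref{Phi}, for any deterministic positive definite $V_0$ and any $x>0$, with probability at least $1-\de^{-x}$,
\begin{equation}\label{SN}
\|M\|^2_{(V_0+S)^{-1}}\leq\kappa\big(2x+\ln\det(I_p+V_0^{-1}S)\big).
\end{equation}

\begin{lem}\label{LemS}
For $0<\eta\leq\frac12$, there is $K_\eta\geq1$, depending only on $\eta$, $p$ and the noise, such that for $p\leq m\leq n/K_\eta$, with probability at least $1-\exp(-n/(K_\eta m))$,
\[
S\succeq(1-\eta)\,n\,G_m\qquad\text{and}\qquad\|M\|_{S^{-1}}^2\leq\frac nm .
\]
\end{lem}

\begin{proof}
Let $r=n/m$, and first fix $u$ with $\|u\|_{G_m}=1$. For $k\geq m$, we have $\langle u,\Phi_k\rangle=\langle u,A^m\Phi_{k-m}\rangle+\psi_k$, where $\psi_k$ is independent of the past up to time $k-m$, is centered, has variance $1$ and satisfies $\dE[\psi_k^4]\leq C$. For all real $a$ and $0<s\leq\frac14$,
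\[
\dE\big[\de^{-s(a+\psi_k)^2}\big]\leq1-s+Cs^2 .
\]
For $|a|\leq4$ this follows from $\de^{-x}\leq1-x+x^2/2$. For $|a|>4$, we have $\dP(|\psi_k|\leq2)\geq\frac34$, so the expectation is at most $1-\frac34(1-\de^{-4s})\leq1-s$. We condition successively along each residue class modulo $m$ in $\{m,\dots,n-1\}$, and combine the $m$ classes by H\"older's inequality. This gives $\dE[\exp(-s\|u\|_S^2/m)]\leq\exp(-(r-1)(s-Cs^2))$. Taking $s$ to be a small multiple of $\eta$,
\begin{equation}\label{Fixed}
\dP\big(\|u\|_S^2\leq(1-\eta/2)\,n\big)\leq\de^{1-c\eta^2r}.
\end{equation}

To make this uniform in $u$, let $D$ and $S^0$ be defined like $S$, with $\Phi_k$ replaced by $A^k\Phi_0$ and by $\Phi_k-A^k\Phi_0$ respectively. Let $R=\de^{\gamma r}$, with $\gamma>0$ to be chosen, and consider the deterministic matrix $V=D+R^2nG_m$. By Lemma \ref{LemGram}(i), $\dE[\tr(G_m^{-1}S^0)]\leq n\tr(G_m^{-1}G_n)\leq Cr^Cn$. So the event $\cE=\{S^0\preceq R^2nG_m\}$ has probability at least $1-Cr^CR^{-2}$. Since $S\preceq2D+2S^0$ and $D\preceq2S+2S^0$, we have on $\cE$
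\begin{equation}\label{SV}
S\preceq2V\qquad\text{and}\qquad V\preceq2S+3R^2nG_m .
\end{equation}
By the volume argument, the set $\cU=\{u:\|u\|_{G_m}=1,\ \|u\|_V^2\leq5R^2n\}$ contains an $(\eta\sqrt n/6)$--net for $\|\cdot\|_V$ with at most $(30R/\eta)^p$ points. Suppose that $\cE$ occurs, that $\|u\|_{G_m}=1$ and that $\|u\|_S^2<(1-\eta)n$. By \eqref{SV}, $u\in\cU$ and its neighbor $u'$ in the net satisfies
\[
\|u'\|_S\leq\big(\sqrt{1-\eta}+\sqrt2\,\eta/6\big)\sqrt n\leq\sqrt{(1-\eta/2)\,n}.
\]
By \eqref{Fixed}, both $\cE$ and $S\succeq(1-\eta)nG_m$ therefore hold outside an event of probability at most
\begin{equation}\label{Bad}
Cr^C\de^{-2\gamma r}+(30/\eta)^p\,\de^{1+p\gamma r-c\eta^2r}.
\end{equation}
When they do, \eqref{SV} gives $V_0\preceq S\preceq16R^2V_0$ for $V_0=V/(8R^2)$. Then, by \eqref{SN}, outside a further event of probability $\de^{-\gamma r}$,
\[
\|M\|_{S^{-1}}^2\leq2\|M\|^2_{(V_0+S)^{-1}}\leq2\kappa\big(2(p+1)\gamma r+p\ln17\big).
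\]
Choose $\gamma$ such that $4\kappa(p+1)\gamma\leq\frac12$ and $p\gamma\leq c\eta^2/2$ in \eqref{Bad}. The lemma follows for $K_\eta$ large enough, since $r\geq K_\eta$.
\end{proof}

We write $K=K_{1/2}$ in what follows.

\subsubsection{A change of measure on one block}

\begin{lem}\label{LemBlock}
There is a constant $C_1\geq p$ with the following property. Let $J\geq1$, $m\geq C_1J^2$, $Jm\leq N\leq2Jm$, $h\in\cH_m$ and $|\Phi_0|_m^2\leq J$. Then, with probability at least $\de^{-C_1N/m}$,
\[
|\Phi_N|_m\leq C_1\qquad\text{and}\qquad\Big|\sum_{k=1}^N\Phi_{k-1}\big(\veps_k-\langle h,\Phi_{k-1}\rangle\big)\Big|_m\leq C_1\sqrt N .
\]
\end{lem}

\begin{proof}
The bounded function $\zeta(x)=(\sgn x-\dE[\sgn\veps_1])/\dE|\veps_1|$ satisfies $\dE[\zeta(\veps_1)]=0$ and $\dE[\veps_1\zeta(\veps_1)]=1$. For $|a|\leq a_*=1/(2\sup|\zeta|)$, let $\nu_a$ have density $1+a\zeta$ with respect to the law $\nu_0$ of $\veps_1$. It has mean $a$ and a fourth moment at most $C$. Its relative entropy with respect to $\nu_0$ is at most $a^2\,\dE[\zeta(\veps_1)^2]$.

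Starting from $\wt\Phi_0=\Phi_0$, define recursively the following functions of the noise:
\[
d_k=\langle h,\wt\Phi_{k-1}\rangle,\qquad\bar d_k=d_k\mathbf 1_{\{|d_k|\leq a_*\}},\qquad e_k=\veps_k-\bar d_k,\qquad\wt\Phi_k=\wt A\,\wt\Phi_{k-1}+Ue_k .
\]
On the event $\{\max_{k\leq N}|d_k|\leq a_*\}$, we have $\wt\Phi_k=\Phi_k$ and $e_k=\veps_k-\langle h,\Phi_{k-1}\rangle$ for all $k\leq N$.

Let $\wt\dP$ be the law of $(\veps_1,\dots,\veps_N)$ under which $\veps_k$ has conditional law $\nu_{\bar d_k}$ given the past. Under $\wt\dP$, the $e_k$ are martingale differences with bounded conditional fourth moments. Burkholder's inequality and Lemma \ref{LemShift} give
\[
\big(\wt\dE\,|\wt\Phi_k|_m^4\big)^{\frac12}\leq C\big(1+J\de^{-ck/m}\big),\qquad d_k^2\leq\frac Cm\,|\wt\Phi_{k-1}|_m^2 .
\]
Since $Jm\leq N\leq2Jm$, we deduce, with constants that do not depend on $J$,
\[
\wt\dE\,|\wt\Phi_N|_m^2\leq C,\qquad\wt\dE\,\Big|\sum_{k=1}^N\wt\Phi_{k-1}e_k\Big|_m^2\leq CN,\qquad\sum_{k=1}^N\wt\dE[d_k^2]\leq\frac{CN}m,\qquad\sum_{k=1}^N\wt\dE[d_k^4]\leq\frac{CJ^2}m .
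\]
For $C_1$ large, the first, second and fourth bounds and Markov's inequality show that the event $\cE$ of the lemma has $\wt\dP(\cE)\geq\frac12$. By the third bound and the chain rule, the relative entropy $\mathrm{KL}(\wt\dP\,|\,\dP)$ is at most $CN/m$. The standard inequality $\wt\dP(\cE)\ln(1/\dP(\cE))\leq\mathrm{KL}(\wt\dP\,|\,\dP)+\ln2$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{ThmTail}}\label{SecProTail}

By Lemma \ref{LemGram}(iii),
\begin{equation}\label{Size}
s_n(w,x)\asymp|w|_m/\sqrt m\qquad\text{whenever }m\geq p\text{ and }m\asymp n/x .
\end{equation}
Take $m=\lfloor n/(Kx)\rfloor$. By Lemma \ref{LemS}, with probability at least $1-\de^{-x}$, we have
$\|\wh\theta-\theta\|_{G_m}^2\leq\frac2n\|M\|_{S^{-1}}^2\leq\frac2m$. The Cauchy--Schwarz inequality and \eqref{Size} give \eqref{Up}.

\smallskip

We turn to \eqref{Low}. Let $J\geq C_1^2$ be an integer constant, to be fixed below. Let $m$ be such that $\max\{C_1J^2,\,pK(C_1+1)\}\leq m\leq n/J$, and set
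\[
h=\theta^{[1/m]}-\theta\pm\frac{c_0\,G_m^{-1}w}{\sqrt m\,|w|_m}\in\cH_m,
\]
with the sign for which $|\langle w,h\rangle|\geq c_0|w|_m/\sqrt m$.

We first work conditionally on an initial value with $|\Phi_0|_m^2\leq J$. Cut $\{1,\dots,n\}$ into consecutive blocks with lengths $N_i\in[Jm,2Jm]$. As $C_1^2\leq J$, the Markov property allows us to apply Lemma \ref{LemBlock} to each block in turn. With probability at least $\de^{-C_1n/m}$, we get
\[
|M-Sh|_m\leq C_1\sum_i\sqrt{N_i}\leq\frac{C_1\,n}{\sqrt{Jm}} .
\]
Next, apply Lemma \ref{LemS} at the horizon $\lfloor m/(K(C_1+1))\rfloor$, and then Lemma \ref{LemGram}(i). This gives $S\succeq c_2\,nG_m$, with $c_2>0$ independent of $J$, outside an event of probability at most $\de^{-(C_1+1)n/m}\leq\frac12\de^{-C_1n/m}$. Hence, with probability at least $\frac12\de^{-C_1n/m}$,
\[
\|\wh\theta-\theta-h\|_{G_m}=\|S^{-1}(M-Sh)\|_{G_m}\leq\frac{|M-Sh|_m}{c_2\,n}\leq\frac{C_1}{c_2\sqrt{Jm}}\leq\frac{c_0}{2\sqrt m},
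\]
provided that $J\geq(2C_1/(c_0c_2))^2$. On this event,
\begin{equation}\label{Far}
|\langle w,\wh\theta-\theta\rangle|\geq\frac{c_0\,|w|_m}{2\sqrt m}.
\end{equation}

It remains to bound $\dP(|\Phi_0|_m^2\leq J)$ from below for a stationary start. Let $m_i=2^im$ and $\pi_i=\dP(|\Phi_0|_{m_i}^2\leq J)$. Let $i_*$ be the first $i\geq0$ with $m_i(1-\rho(A))\geq1$, so that $i_*\leq C(n/m+\beta_n)$. By Lemma \ref{LemGram}(ii),
\[
\dE\,|\Phi_0|^2_{m_{i_*}}=\tr(G_{m_{i_*}}^{-1}G_\infty)\leq C,
\]
so $\pi_{i_*}\geq\frac12$ if $J$ is large. By Lemma \ref{LemGram}(i), again if $J$ is large, $|u|_{m_i}\leq C_1$ implies $|u|_{m_{i-1}}^2\leq J$. We now fix $J$ satisfying all these requirements. Apply Lemma \ref{LemBlock} at the horizon $m_i$, with $N=Jm_i$ and any element of $\cH_{m_i}$. Since $\Phi_N$ and $\Phi_0$ have the same law, we obtain $\pi_{i-1}\geq\de^{-C_1J}\pi_i$. Thus $\pi_0\geq\frac12\de^{-C_1Ji_*}$.

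For both starts, \eqref{Far} therefore has probability at least $\exp(-C_2(n/m+\beta_n))$ for some constant $C_2$. The choice $m=\lceil C_2n/x\rceil$ is admissible when $C\leq x\leq n/C$ with $C$ large, and \eqref{Size} gives \eqref{Low}.\hfill\qed

\subsubsection{Proof of Theorem \ref{ThmMDP}}\label{SecProMDP}

In this section, the constants may also depend on the sequences involved, but not on $n$.

We begin with (b). Along a subsequence, $b_n^2\tau_n/n\geq a>0$. There $\tau_n\to\infty$ by \ref{H3}, so eventually $\tau_n^j=|q_{n,j}|$ for some $j\geq1$. Fix $\mu\geq1/a$ and let $x=\mu b_n^2$. By \eqref{Qabs}, $Q_n(x/n)\geq ca\mu$. Some row $w^T$ of $L_n$ accounts for at least a fraction $1/d$ of this trace, so that
\[
\frac{\sqrt n}{b_n}\,s_n(w,x)\geq c\,\mu\sqrt{a/d}.
\]
By \eqref{Low} and \ref{H5}, we get $\dP(\|Z_n\|\geq c\mu)\geq\exp(-(\mu+C)b_n^2)$ for large $n$ in the subsequence, where $c$ and $C$ do not depend on $\mu$. This is the announced bound. It excludes any Gaussian rate function, since those grow at least quadratically.

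\smallskip

We now prove (a). Call a random sequence $(R_n)$ \emph{negligible} if $\ln\dE[\exp(qb_n^2|R_n|)]=o(b_n^2)$ for every $q>0$. It then tends to $0$ superexponentially, that is, $b_n^{-2}\ln\dP(|R_n|>\eta)\to-\infty$ for every $\eta>0$.

\smallskip

\textit{Step 1. Truncation.} Choose integers $m=m_n$ with $m/\tau_n\to\infty$ and $mb_n^2/n\to0$. Fix $\xi\in\dR^d$, let $w=L_n^T\xi$ and $\omega=\langle\xi,\Omega\,\xi\rangle$, and use the notation of Lemma \ref{LemFilter}. For $\bar m=\lceil p\tau_n\rceil$ we have $Q_n(1/\bar m)\leq q_{n,0}+2p\leq C$, hence $v_{\bar m}\leq C$ by Lemma \ref{LemGram}(iii). By \ref{H4} and Lemma \ref{LemGram}(iv),
\begin{equation}\label{Vm}
v\to\omega\qquad\text{and}\qquad0\leq v_m-v\leq C\bar m/m\to0 .
\end{equation}
For a zero start, replace $\veps_k$ by $0$ for $k\leq0$. For both starts, we can then write
\[
Y_k=\langle\Sigma w,\Phi_k\rangle=Y_k^{(1)}+Y_k^{(2)},\qquad Y_k^{(i)}=\sum_{\ell\geq0}y^{(i)}_\ell\veps_{k-\ell},
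\]
and we set $W^{(i)}=\frac1{b_n\sqrt n}\sum_{k=1}^nY_{k-1}^{(i)}\veps_k$. Below, $\sum_{k<n}$ runs over $0\leq k<n$.

\smallskip

\textit{Step 2. The remainder.} Write $(Y_k^{(2)})_{0\leq k<n}=\mathcal T\veps$, where $\mathcal T$ is a linear operator. By Lemma \ref{LemFilter}, $\|\mathcal T\|^2\leq m(v_m-v)$ and $\tr(\mathcal T\mathcal T^*)\leq n(v_m-v)$. We linearize the square with an independent standard Gaussian vector $g$ of $\dR^n$, as in \cite[Lem.~4.2]{DGW}. If $s>0$ and $4\kappa s\|\mathcal T\|^2\leq1$, then
\[
\dE\big[\de^{s\|\mathcal T\veps\|^2}\big]=\dE\big[\de^{\sqrt{2s}\,\langle g,\mathcal T\veps\rangle}\big]\leq\dE\big[\de^{\kappa s\|\mathcal T^*g\|^2}\big]=\det(I_n-2\kappa s\,\mathcal T\mathcal T^*)^{-\frac12}\leq\de^{2\kappa sn(v_m-v)} .
\]
With $s=qb_n^2/n$ and \eqref{Vm}, this shows that $\frac1n\sum_{k<n}(Y_k^{(2)})^2$ is negligible. So is $W^{(2)}$, because \eqref{Phi} and the Cauchy--Schwarz inequality give
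\[
\dE\big[\de^{\pm qb_n^2W^{(2)}}\big]^2\leq\dE\Big[\exp\Big(\frac{2\kappa q^2b_n^2}n\sum_{k<n}(Y_k^{(2)})^2\Big)\Big].
\]

\textit{Step 3. The main term.} Let $f_n$ be functions with $|f_n(x)|\leq Cx^2$ and $|f_n(x)-x^2|\leq o(1)|x|^3$, uniformly in $x$. We claim that
\begin{equation}\label{Neg}
\frac1n\sum_{k<n}f_n(Y_k^{(1)})-\omega\quad\text{is negligible.}
\end{equation}
The $Y_k^{(1)}$ are uniformly sub-Gaussian, with variance $v_m$ for $k\geq m$. Hence the expectation of \eqref{Neg} tends to $0$, and the centered variables $R_k=f_n(Y_k^{(1)})-\dE[f_n(Y_k^{(1)})]$ satisfy $\ln\dE[\de^{sR_k}]\leq Cs^2$ for $|s|\leq c$. They are independent within each residue class modulo $m$. By H\"older's inequality,
\[
\ln\dE\Big[\exp\Big(s\sum_{k<n}R_k\Big)\Big]\leq Cnms^2\qquad\text{for }m|s|\leq c .
\]
For $s=\pm qb_n^2/n$ the right-hand side is $o(b_n^2)$, which proves \eqref{Neg}.

For $a>0$, let $\Lambda(a)=\sum_{k<n}\phi(ab_nY_k^{(1)}/\sqrt n)$, so that $\dE[\exp(ab_n^2W^{(1)}-\Lambda(a))]=1$. By \eqref{Phi} and \eqref{Neg}, $b_n^{-2}\Lambda(a)-a^2\omega/2$ is negligible. H\"older's inequality gives
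\begin{align*}
\dE\big[\de^{b_n^2W^{(1)}}\big]&\leq\dE\big[\de^{\Lambda(a)/(a-1)}\big]^{\frac{a-1}a}&&\text{for }a>1,\\
1&\leq\dE\big[\de^{b_n^2W^{(1)}}\big]^a\ \dE\big[\de^{-\Lambda(a)/(1-a)}\big]^{1-a}&&\text{for }a<1 .
\end{align*}
Letting $n\to\infty$ and then $a\to1$, we find that $b_n^{-2}\ln\dE[\de^{b_n^2W^{(1)}}]\to\frac12\langle\xi,\Omega\,\xi\rangle$. Now $W^{(1)}$ is linear in $\xi$, say $W^{(1)}=\langle\xi,Z_n^*\rangle$. By the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ}, $(Z_n^*)$ satisfies the LDP with the good rate function $I_\Omega$.

\smallskip

\textit{Step 4. Linearization of the estimator.} When $S$ is invertible,
\[
\langle\xi,Z_n\rangle-W^{(1)}-W^{(2)}=\frac{\sqrt n}{b_n}\Big\langle w-\frac1nS\Sigma w,\ S^{-1}M\Big\rangle .
\]
The square of this difference is at most $\Delta\,\|M\|^2_{S^{-1}}/b_n^2$, where
\[
0\leq\Delta=n\,\Big\|w-\frac1nS\Sigma w\Big\|^2_{S^{-1}}=n\,\|w\|^2_{S^{-1}}-2v+\frac1n\sum_{k<n}Y_k^2 .
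\]
Fix $0<\eta\leq\frac12$. Since $n/m\gg b_n^2$, Lemma \ref{LemS} shows that $S$ is invertible and $n\|w\|_{S^{-1}}^2\leq v_m/(1-\eta)$ outside an event of superexponentially small probability. By Step 2 and \eqref{Neg} with $f_n(x)=x^2$, the average $\frac1n\sum_{k<n}Y_k^2$ tends to $\omega$ superexponentially. As $\eta$ is arbitrary, \eqref{Vm} implies that $\Delta\to0$ superexponentially.

Finally, for any $r>0$, Lemma \ref{LemS} at the horizon $\lfloor n/(rb_n^2)\rfloor$ shows that, for large $n$, $\|M\|_{S^{-1}}^2\leq2rb_n^2$ with probability at least $1-\de^{-rb_n^2/K}$. Since $r$ is arbitrary and $W^{(2)}$ is negligible, $\langle\xi,Z_n-Z_n^*\rangle\to0$ superexponentially. Letting $\xi$ run over a basis, we see that $(Z_n)$ and $(Z_n^*)$ are exponentially equivalent. They satisfy the same LDP by \cite[Thm.~4.2.13]{DZ}.\hfill\qed

\subsubsection{Proof of Corollary \ref{CorOLS}}\label{SecProCor}

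In view of Theorem \ref{ThmMDP}, we only have to find the order of $\tau_n$.

(a) Let $\theta\in\cD$ and $\delta=1-\theta_p^2$. By \eqref{SC}, $\tr\Sigma(\theta)\geq\Sigma(\theta)_{11}=\delta$. Each eigenvalue satisfies $1-|\lambda_i|\leq1-|\theta_p|\leq\delta$. Moving all of them radially to the unit circle, with $0$ sent to $1$, produces $\theta^*\in\cD$ such that $\|\theta-\theta^*\|\leq C\delta$. The coefficients of $\theta^*$ satisfy $a_{p-i}=a_pa_i$ and $a_p^2=1$, so $\Sigma(\theta^*)=0$. Since $\Sigma$ is Lipschitz on $\cD$, we conclude that $\tr\Sigma(\theta)\asymp\delta$. For $L_n=\delta_n^{-1/2}I_p$, this gives
\[
Q_n(t)\asymp\frac{1-(1-t)^{2p}(1-\delta_n)}{\delta_n}\asymp1+\frac t{\delta_n},
\]
and $\tau_n\asymp1/\delta_n$ by \eqref{Rule}.

(b) Let $L_n=\Sigma(\theta_n)^{-1/2}$ and $\rho=\rho(A_n)$. By Lemma \ref{LemGram}(iii), $Q_n(t)\asymp\tr(G_\infty G_m^{-1})$ with $m=\lceil p/t\rceil$. By Lemma \ref{LemGram}(ii), this is bounded for $t=1-\rho$. Testing \eqref{Lyap} on a complex eigenvector of $A_n^T$ whose eigenvalue has modulus $\rho$, we get
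\[
\tr(G_\infty G_m^{-1})\geq\frac1{1-\rho^{2m}}\geq\frac{c\,t}{1-\rho}.
\]
Hence $\tau_n\asymp1/(1-\rho)$ by \eqref{Rule}.\hfill\qed

\end{document}
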